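# Minimax estimation of a general drift function in mixed stochastic differential models

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $N$ independent scalar diffusions with drifts $b(\cdot,\phi_j)$ and unit diffusion coefficient, continuously observed on $[0,T]$. The function $b$, the $d$-dimensional random effects $\phi_j$ and their density are all unknown. The processes are stationary and uniformly recurrent, and $b(x,\varphi)$ has Hölder regularity $\alpha>0$ in $x$ and $\beta\ge1$ in $\varphi$. The random effects are given linear functionals of the individual drifts, and their density is bounded above and below on a rectangle. Over sufficiently large Hölder balls, we determine up to constants the minimax risk for estimating $b$ at an interior point, for all $N\ge2$ and all $T$ bounded away from zero. There are four regimes. In particular, $b$ can be recovered on any fixed horizon, at the optimal rate $(\log\log N/\log N)^\beta$. Without recurrence, $b$ may fail to be identifiable at every horizon.

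**AMS Subject Classification** 62M05, 62G05, 62C20, 60J60

**Keywords** Drift estimation, local time, minimax rate, mixed-effects models, Riccati equation.

## 1. Introduction

Stochastic differential equations (SDEs) with random effects describe subjects who follow the same kind of dynamics, each with its own parameters. They are used for growth curves, in pharmacokinetics and in neuroscience (see Delattre, 2020, for a review). The way the parameters act on the dynamics is usually specified in advance.

Most of the theory concerns the distribution of the random effects. Parametric methods are studied for instance in Delattre *et al.* (2013) and Delattre and Masuda (2025). Nonparametric density estimators are given by Comte *et al.* (2013) for one random effect. Dion and Genon-Catalot (2015) treat the drift $\varphi_1b_1(x)+\varphi_2b_2(x)$ with known $b_1,b_2$ and large $T$. Nonparametric drift estimation is well developed when there is no random effect (see *e.g.* Kutoyants, 2004; Comte and Genon-Catalot, 2020). Dion and Genon-Catalot end their paper with the open problem of estimating a general drift function $b(x,\varphi_1,\varphi_2)$. We know of no earlier rate of convergence for this problem.

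We solve it here for bounded random effects of any dimension $d$. The observations are $(X_j(t),0\le t\le T)$, $j=1,\dots,N$, where
$$dX_j(t)=b(X_j(t),\phi_j)\,dt+dW_j(t).\tag{1}$$
The pairs $(\phi_j,X_j(0))$ are *i.i.d.* and independent of the independent Wiener processes $W_j$. Set $D=2\beta+d+\beta/\alpha$ and
$$h_{N,T}=\begin{cases}\dfrac{\log\big(e+(\log N)/T\big)}{\log N}&\text{if }T<\log N,\\[3mm] N^{-1/d}+\Big[T\log\Big(1+\dfrac{(NT)^{2/D}}{T}\Big)\Big]^{-1/2}&\text{if }T\ge\log N.\end{cases}\tag{2}$$
Under the regularity, recurrence and normalization assumptions of Section 2, with a large enough Hölder radius, the minimax quadratic risk at an interior point has order $h_{N,T}^{2\beta}$. This holds uniformly in $N\ge2$ and $T\ge T_0$, for any $T_0>0$. The density of the random effects need not be smooth.

When $T$ exceeds a multiple of $\log N$, we reduce the problem to a regression with Gaussian errors in the variables. We use the white noise indexed by position and local time, in the form given by Aïdékon *et al.* (2020); see Delattre and Hoffmann (2002) for a related statistical reduction. We then apply the deconvolution method of Fan and Truong (1993) and Delaigle *et al.* (2009), keeping track of the noise level.

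The main difficulty is the short horizon. A trajectory may then miss the region of interest, and keeping only those which visit it distorts the noise. Moreover, different mixtures of diffusions can have the same law (Proposition 1). Our method rests on the probabilities of small loops. They are linked to the drift by a discrete Riccati equation, which recurrence allows us to invert. Any polynomial in these probabilities can be estimated up to one common unknown weight, and this weight does not affect a local polynomial fit. Reading moments from repeated transitions is an idea used for random walks in random environment (Adelman and Enriquez, 2004; Diel and Lerasle, 2018).

Related rates are known in models where the noise has a known distribution. Logarithmic rates arise in manifold deconvolution (Genovese *et al.*, 2012), and the resolution $\log\log N/\log N$ in Gaussian mixtures (Wu and Yang, 2020). Lee and Kennedy (2026) obtain three regimes for binomial mixing densities, with an intermediate one similar to ours. As in the last two papers, our lower bound matches moments. Here the perturbation enters the likelihood nonlinearly, so that its higher powers must be handled as well.

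Section 2 contains the assumptions and examples. The random effects are estimated in Section 3. Section 4 gives the drift estimators and the main result, Theorem 8. Section 5 lists open points. Proofs are in Section 6 and the Appendix.

## 2. Notation and assumptions

### 2.1. General assumptions on the model

The state space is an open interval $\mathcal X$. We fix an interval $I=[x_-,x_+]\subset\mathcal X$ and a compact rectangle $\Phi\subset\mathbb R^d$, both with non-empty interior. We also fix $\alpha>0$, $\beta\ge1$ and $L\ge1$. The norm $\|\cdot\|_{C^s}$ controls the derivatives up to order $\lceil s\rceil-1$ and the Hölder constant, with exponent $s-\lceil s\rceil+1$, of the last ones.

**(A1)** The function $b$ is continuous on $\mathcal X\times\Phi$. For all $\varphi\in\Phi$ and $x\in I$, $\|b(\cdot,\varphi)\|_{C^\alpha(I)}\le L$ and $\|b(x,\cdot)\|_{C^\beta(\Phi)}\le L$.

**(A2)** For $x\notin I$, the drift points towards $I$ and
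$$\underline b(x)\le|b(x,\varphi)|\le\bar b(x),\qquad |b(x,\varphi)-b(x,\varphi')|\le\bar b(x)|\varphi-\varphi'|.$$
Here $\underline b\le\bar b$ are given continuous functions on $\mathcal X$ with $\inf\underline b>0$. With $\omega(x)=\exp(-2|\int_{x_-}^x\underline b|)$, the function $1/\omega$ is non-integrable at both ends of $\mathcal X$, and $\bar b\,\omega$ tends to $0$ at the left end.

For fixed $\varphi$, the equation then has a unique solution, which stays in $\mathcal X$. It is positive recurrent with invariant density $\pi_\varphi(x)\propto\exp(2\int_{x_-}^xb(y,\varphi)dy)$.

**(A3)** The variable $\phi_j$ takes values in $\Phi$, where its density satisfies $1/L\le f\le L$. Given $\phi_j=\varphi$, $X_j(0)$ has density $\pi_\varphi$.

Relabelling the random effects changes $b$ but not the law of the data. A normalization is therefore needed, and we use the following one.

**(A4)** For given linearly independent $C^1$ functions $g_1,\dots,g_d$ with support in the interior of $I$,
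$$\int g_k(x)b(x,\varphi)\,dx=\varphi_k,\qquad k=1,\dots,d,\quad\varphi\in\Phi.$$

Thus the random effects are $d$ chosen summaries of the individual drift, and they determine it in an unknown nonlinear way. For a smooth model whose derivatives $\partial b/\partial\varphi_k$ are linearly independent on $I$, the inverse function theorem provides such a parametrization locally. Assumption (A4) requires it on all of $\Phi$.

We denote by $\mathcal M$ the set of pairs $(b,f)$ satisfying (A1)–(A4).

### 2.2. Key examples

A known positive $C^1$ diffusion coefficient $\sigma$ is removed by the change of variable $x\mapsto\int^x dy/\sigma(y)$. The assumptions then concern the transformed drift.

**Example 1.** The Ornstein–Uhlenbeck drift is $\varphi_1-\varphi_2x$, with $\Phi\subset\mathbb R\times(0,\infty)$. Take $I$ large, $\underline b$ constant, $\bar b(x)=C(1+|x|)$, and $(g_1,g_2)$ dual to $(1,-x)$.

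**Example 2.** The Cox–Ingersoll–Ross equation $dY=(a_1-a_2Y)dt+\sigma\sqrt Y\,dW$ is transformed by $X=2\sqrt Y/\sigma$. The new drift on $\mathcal X=(0,\infty)$ is $\varphi_1/x-\varphi_2x$, with $\varphi_1=2a_1/\sigma^2-1/2$ and $\varphi_2=a_2/2$. Suppose $\Phi\subset(1/2,\infty)\times(0,\infty)$, which is the strict Feller condition. Near $0$ one may take $\underline b(x)=c/x$ with $c>1/2$ and $\bar b(x)=C/x$. Then (A2) holds for $I$ large, and (A4) holds with $(g_1,g_2)$ dual to $(1/x,-x)$.

In both examples one may add any smooth function of $(x,\varphi)$ which vanishes for $x\notin I$ and is orthogonal to $g_1,g_2$, after enlarging $L$.

Recurrence cannot simply be dropped, as the next result shows. It uses the hyperbolic tangent drifts, whose bridges are Brownian (Benjamini and Lee, 1997).

**Proposition 1.** *Let $d=1$, $\mathcal X=\mathbb R$, $I=\Phi=[-1,1]$, and let $g_1$ be an even probability density. Let $\phi_j$ be uniform and $X_j(0)=0$. There are two bounded $C^\infty$ drifts which satisfy (A4), differ on $I\times\Phi$, and give the same law to $(X_j(t),t\ge0)$.*

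### 2.3. Specific notation for estimation

We fix $T_0>0$ and assume $T\ge T_0$ and $N\ge2$. The positive constants $c,C$ depend only on $T_0$ and on the elements defining $\mathcal M$. The estimators may depend on these elements. We write $\mathbb P_\varphi$ for the stationary law with drift $b(\cdot,\varphi)$, and $\mathbb P_{\varphi,x}$ for the law started at $x$.

Let $(x_0,\varphi_0)\in I\times\Phi$ be the point of estimation and $h\le1$ a bandwidth. With $\nu\in\mathbb N^d$, set
$$q=\lceil\beta\rceil,\qquad u=(\varphi-\varphi_0)/h,\qquad \mathbf u=(u^\nu)_{|\nu|\le q}.$$
Since $\Phi$ is a rectangle, for each $\varrho>0$ we have, in the sense of symmetric matrices,
$$h^{-d}\int_\Phi\mathbf u\,{}^t\mathbf u\,\mathbf 1_{|u|\le\varrho}\,d\varphi\ \ge\ c(\varrho)\,\mathrm{Id}.\tag{3}$$
If $\|\mu\|_{C^\beta(\Phi)}\le C$, Taylor's formula gives a vector $\mathbf c$ such that
$$\mathbf c_0=\mu(\varphi_0),\qquad|\mathbf c_\nu|\le Ch\ \ (\nu\ne0),\qquad|\mu(\varphi)-\mathbf c\cdot\mathbf u|\le C(h|u|)^\beta.\tag{4}$$
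Our two preliminary estimators have the truncated form
$$\widetilde b=(\widehat V^{-1}\widehat U)_0\,\mathbf 1_{\widehat V\ge\kappa\,\mathrm{Id}},\tag{5}$$
with a symmetric matrix $\widehat V$ and a vector $\widehat U$ indexed by $|\nu|\le q$. On the event in the indicator,
$$|\widetilde b-\mathbf c_0|\le\kappa^{-1}|\widehat U-\widehat V\mathbf c|.\tag{6}$$

## 3. Random effect estimation

### 3.1. Definition of the estimator

Let $\mathcal L_j(t,x)$ be the continuous occupation density (local time) of $X_j$. Set $\lambda=c_1T$, where $c_1$ is the constant of Proposition 10 below. Let $g_0$ be a further bounded function supported in $I$. For $k=0,\dots,d$, define
$$A_{j,k}=\frac1\lambda\int_0^Tg_k(X_j(t))\,\mathbf 1_{\{k\lambda<\mathcal L_j(t,X_j(t))\le(k+1)\lambda\}}\,dX_j(t).\tag{7}$$
The indicator gives the same amount of observation to every point of $I$. We set $A_j=(A_{j,1},\dots,A_{j,d})$ and let $\widehat\phi_j$ be its projection on $\Phi$. These statistics do not involve $b$.

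### 3.2. Distribution and risk

Let $A^\infty_{j,k}$ be defined by (7), with the same $\lambda$ but with the integral taken over $[0,\infty)$.

**Proposition 2.** *Assume (A1)–(A4). Given $\phi_j=\varphi$, the variables $A^\infty_{j,k}$, $0\le k\le d$, are independent and Gaussian, with means $\int g_k\,b(\cdot,\varphi)$ and variances $\lambda^{-1}\int g_k^2$. They coincide with the $A_{j,k}$ outside an event of probability at most $Ce^{-cT}$. In particular, $\mathbb E|\widehat\phi_j-\phi_j|^2\le C/T$.*

## 4. Nonparametric estimation

### 4.1. Estimator of the drift for a long horizon

Set $\delta=h^{\beta/\alpha}$. Choose $g_0$ supported in $I\cap[x_0-\delta,x_0+\delta]$, with $|g_0|\le C/\delta$, such that $\int g_0P=P(x_0)$ for all polynomials $P$ of degree at most $\alpha$.

Let $K\ge0$ be a Schwartz function on $\mathbb R^d$ with $K(0)>0$ and compactly supported Fourier transform. Define $K_\nu$ by multiplying the Fourier transform of $u^\nu K(u)$ by $\exp\big(\sum_{k=1}^d\xi_k^2\int g_k^2/(2\lambda h^2)\big)$. In (5) we take
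$$\widehat V_{\nu,\nu'}=\frac1{Nh^d}\sum_{j=1}^NK_{\nu+\nu'}\Big(\frac{A_j-\varphi_0}h\Big),\qquad\widehat U_\nu=\frac1{Nh^d}\sum_{j=1}^NA_{j,0}\,K_\nu\Big(\frac{A_j-\varphi_0}h\Big).$$

**Proposition 3.** *Assume (A1)–(A4). There are constants $C_0,C_1\ge1$ and $\kappa>0$ with the following property. If $T\ge C_1\log N$ and $h=C_0h_{N,T}$, with $\widetilde b=0$ when $h>1$, then*
$$\mathbb P\big(|\widetilde b-b(x_0,\varphi_0)|>Ch_{N,T}^\beta\big)\le1/4.$$

### 4.2. Estimator of the drift for a short horizon

The construction has three ingredients.

**Loop probabilities.** Take a point $z_0<x_-$ of $\mathcal X$ and a large integer $M$. Set $\eta=(x_+-z_0)/M$ and $z_i=z_0+i\eta$. Let $p_i(\varphi)$ be the probability, starting from $z_i$, of reaching $z_{i+1}$ before $z_{i-1}$. The loop $z_i\to z_{i+1}\to z_i$ has probability
$$r_i(\varphi)=p_i(\varphi)(1-p_{i+1}(\varphi)),\qquad0\le i<M.$$
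We define
$$S_n(\varphi)=\frac1\eta\sum_{i<n}(1-4r_i(\varphi)),\qquad\|S\|_M^2=\frac1M\sum_{n=1}^MS_n^2 .$$

**Proposition 4.** *Assume (A1), (A2) and (A4). One can choose $z_0$, $R$ and $M_0\ge2$, depending only on $\mathcal M$, such that for $M\ge M_0$ and $\varphi,\varphi'\in\Phi$,*
$$\max_n|S_n(\varphi)|\le R/2,\qquad c|\varphi-\varphi'|\le\|S(\varphi)-S(\varphi')\|_M\le C|\varphi-\varphi'|.$$

We keep these values from now on.

**Monomials in the loop probabilities.** A *trial at $z_i$* starts when the path is at $z_i$. It succeeds if the path reaches $z_{i+1}$ before $z_{i-1}$, and then $z_i$ before $z_{i+2}$. It ends as soon as its outcome is known. For $\mathbf n=(n_0,\dots,n_{M-1})\in\mathbb N^M$, read a trajectory as follows, giving up at the first failed trial.

1. Wait until the path reaches $z_0$.
2. For $i=0,\dots,M-1$ in turn, run $n_i$ consecutive trials at $z_i$, then wait for the next visit to $z_{i+1}$.

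Let $\mathcal E_{\mathbf n}$ be the event that all trials succeed, that the total waiting time is at most $T/4$, and that the trials last at most $T/4$ in total. On this event the reading ends at a stopping time $\sigma_{\mathbf n}\le T/2$, at the point $z_M=x_+$. We write $r^{\mathbf n}=\prod_ir_i^{n_i}$.

**Proposition 5.** *Assume (A1)–(A4) and $M\ge M_0$. There is a function $\varpi$ with $c\le\varpi\le1$ such that, for all $\mathbf n$ and $\varphi$,*
$$|\mathbb P_\varphi(\mathcal E_{\mathbf n})-\varpi(\varphi)\,r(\varphi)^{\mathbf n}|\le2^{|\mathbf n|}e^{-cTM^2}.$$

The essential point is that $\varpi$ does not depend on $\mathbf n$.

**The regression variables.** The remaining part of the trajectory is used to measure $\varphi$ and $b(x_0,\varphi)$.

**Proposition 6.** *Assume (A1), (A2) and (A4). Let $|\nu|\le2q$, $\iota\in\{0,1\}$ and $0<\varepsilon<1/2$. There is a functional $H$ of the path on $[0,T_0/2]$, not depending on $b$, such that*
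$$\|H\|_\infty\le e^{C\log^6(1/\varepsilon)},\qquad\sup_{\varphi\in\Phi}\big|\mathbb E_{\varphi,x_+}H-(\varphi-\varphi_0)^\nu b(x_0,\varphi)^\iota\big|\le\varepsilon.$$

**The estimator.** Let $m\ge3$ be odd and $h=1/m$. Let $H_{\nu,\iota}$ be $h^{-|\nu|}$ times the functional of Proposition 6 for $\varepsilon=h^{\beta+d+2q}$. For $\theta\in[-R/2,R/2]^M$, set
$$\mathcal K_\theta(\varphi)=\Big(\frac{\sin(m\arcsin t)}{mt}\Big)^{2(q+d)},\qquad t=\frac{\|S(\varphi)-\theta\|_M}R\in[0,1].$$
This is a polynomial in $t^2$. Hence $\mathcal K_\theta(\varphi)=\sum_{\mathbf n}w_{\mathbf n}(\theta)\,r(\varphi)^{\mathbf n}$ with known coefficients. Define
$$\widehat Q_{\nu,\iota}(\theta)=\frac1{Nh^d}\sum_{j=1}^N\sum_{\mathbf n}w_{\mathbf n}(\theta)\,\mathbf 1_{\mathcal E_{\mathbf n}}(X_j)\,H_{\nu,\iota}\big(X_j(\sigma_{\mathbf n}+\cdot)\big),$$
and set $\widehat V_{\nu,\nu'}(\theta)=\widehat Q_{\nu+\nu',0}(\theta)$ and $\widehat U_\nu(\theta)=\widehat Q_{\nu,1}(\theta)$.

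The ideal centre $\theta=S(\varphi_0)$ is unknown, so we select it from the data. Fix a finite $(Rh/2)$-net of $[-R/2,R/2]^M$ for the supremum norm. Let $\widehat\theta$ be its first point at which all eigenvalues of $\widehat V(\theta)$ lie in $[\kappa,1/\kappa]$. We use $\widehat V(\widehat\theta)$ and $\widehat U(\widehat\theta)$ in (5). If there is no such point, $\widetilde b=0$.

**Proposition 7.** *Assume (A1)–(A4) and set $h'=\log(e+(\log N)/T)/\log N$. There are constants $c_2,M_1,\kappa$ with the following property. Let $m$ be the largest odd integer not exceeding $c_2/h'$ and $M=\lceil M_1(1+m/T)\rceil$, with $\widetilde b=0$ when $m<3$. Then, for every $T\ge T_0$,*
$$\mathbb P\big(|\widetilde b-b(x_0,\varphi_0)|>C(h')^\beta\big)\le1/4.$$

### 4.3. Rates of convergence

The final estimator $\widehat b$ combines medians of the preliminary estimators computed on subsamples (Section 6.9).

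**Theorem 8.** *Let $\mathcal M$ be defined by (A1)–(A4) with $\alpha>0$ and $\beta\ge1$. Let $N\ge2$ and $T\ge T_0$.*

*(i) The estimator $\widehat b$ satisfies*
$$\sup_{(b,f)\in\mathcal M}\ \sup_{(x_0,\varphi_0)\in I\times\Phi}\mathbb E\big[(\widehat b(x_0,\varphi_0)-b(x_0,\varphi_0))^2\big]\le C\,h_{N,T}^{2\beta}.$$

*(ii) Let $L\ge L_0$, where $L_0$ depends only on the other elements defining $\mathcal M$. For each interior point $(x_0,\varphi_0)$ of $I\times\Phi$, there is $c>0$, not depending on $(N,T)$, such that every estimator $\check b$ satisfies*
$$\sup_{(b,f)\in\mathcal M}\mathbb E\big[(\check b-b(x_0,\varphi_0))^2\big]\ge c\,h_{N,T}^{2\beta}.$$
*The lower bound $c\,(N^{-1/d}+(NT)^{-1/D})^{2\beta}$ holds even if the $\phi_j$'s are observed.*

The four regimes are as follows.

| Horizon | Minimax rate $h_{N,T}^\beta$, up to constants |
|---|---|
| $T_0\le T<\log N$ | $\big[\log(e+(\log N)/T)/\log N\big]^\beta$ |
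| $\log N\le T\le N^{2/(D-2)}$ | $\big[T\log(eN/T^{D/2-1})\big]^{-\beta/2}$ |
| $N^{2/(D-2)}\le T\le N^{D/d-1}$ | $(NT)^{-\beta/D}$ |
| $T\ge N^{D/d-1}$ | $N^{-\beta/d}$ |

In the last two regimes, observing the random effects would not improve the rate. For two random effects, set $\gamma=\beta+\beta/(2\alpha)$. The regression rate $(NT)^{-\beta/D}$ is then attained exactly when $N^{1/\gamma}\lesssim T\lesssim N^\gamma$. By integration, part (i) also bounds the mean integrated squared error on $I\times\Phi$.

We can now estimate the dynamics of each subject. Let $\widehat b^{(j)}$ be computed without trajectory $j$.

**Corollary 9.** *Under (A1)–(A4), for $N\ge3$, $T\ge T_0$ and $x\in I$,*
$$\mathbb E\big[(\widehat b^{(j)}(x,\widehat\phi_j)-b(x,\phi_j))^2\big]\le C\big(T^{-1}+h_{N,T}^{2\beta}\big).$$
*This is at most $C/T$ when $N\ge T^{1/(2\alpha)+d/(2\beta)}$.*

The order $1/T$ is the one obtained by Dion and Genon-Catalot (2015) for a known linear drift. For comparison, the usual nonparametric order from a single trajectory is $T^{-2\alpha/(2\alpha+1)}$.

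## 5. Concluding remarks

Under (A1)–(A4), the form of a mixed SDE can be learnt from the data at any horizon, and (2) gives the best possible resolution. Stationarity plays no essential role in the upper bounds. Their proofs also apply when all trajectories start from a fixed point of $I$, so the failure in Proposition 1 is due to the absence of (A2).

Several questions remain. The estimators depend on $\alpha$, $\beta$ and the constants of the class, and we do not prove adaptation. The short-horizon estimator involves an exhaustive search and is not meant as a practical algorithm. The lower bound is pointwise. Unbounded random effects and discrete observations are not covered.

## 6. Proofs

The subscript $j$ is dropped when only one trajectory is involved.

### 6.1. An additional result and its proof

Fix $\varphi$. Write $\pi=\pi_\varphi$, $\|\cdot\|_\pi$ for the norm of $L^2(\pi)$, and $P_t$ for the transition semigroup. It is self-adjoint on $L^2(\pi)$, with Dirichlet form $\frac12\|F'\|_\pi^2$.

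**Proposition 10.** *Under (A1)–(A2), the following hold uniformly in $b$ and $\varphi$.*

*(i) We have $c\le\pi\le C$ on $I$ and $\|P_tF-\pi(F)\|_\pi\le e^{-ct}\|F-\pi(F)\|_\pi$. For each $t>0$, $\sup_I|P_tF|\le C_t\|F\|_\pi$.*

*(ii) There is $c_1>0$ such that $\mathbb P_\varphi\big(\inf_{x\in I}\mathcal L(T,x)\le(d+1)c_1T\big)\le Ce^{-cT}$. The same holds for any starting point in $I$.*

*(iii) $\sup_{x\in I}\mathbb E_\varphi[\mathcal L(T,x)^8]\le CT^8$.*

*Proof.* (i) We have $\pi(y)/\pi(x)\le Ce^{-c|y-x|}$ when $y\ge x\ge x_-$ or $y\le x\le x_-$. Together with $|b|\le L$ on $I$, this gives the bounds on $\pi$. It also shows that the mass of $\pi$ beyond $x$, seen from $x_-$, is at most $C\pi(x)$. If $F(x_-)=0$, Fubini's theorem then yields
$$\|F\|_\pi^2\le C\int|FF'|\pi\le C\|F\|_\pi\|F'\|_\pi.$$
This Poincaré inequality implies the exponential decay. By the spectral theorem, $\|(P_tF)'\|_\pi^2\le\|F\|_\pi^2/t$. Sobolev's inequality on $I$ gives the last claim.

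(ii) Let $B$ be an event on a fixed time interval, on which the path stays in a fixed compact subset of $\mathcal X$. Girsanov's theorem and the Cauchy–Schwarz inequality give
$$\mathbb P_{\varphi,x}(B)\ge c\,\mathbb W_x(B)^2,\tag{8}$$
where $\mathbb W_x$ is Wiener measure.

Brownian local time is continuous, and positive in the interior of the range of the path. A Brownian path started in $I$ can reach $x_-$ before time $1/2$, then cover a neighbourhood of $I$ in time $1/2$, while staying in a compact subset of $\mathcal X$. Hence, for some $c_0>0$, the event $B=\{\inf_I\mathcal L(1,\cdot)>c_0\}$ satisfies $\mathbb P_{\varphi,x}(B)\ge c$ for all $x\in I$.

Set $QF(x)=\mathbb E_{\varphi,x}[2^{-\mathbf 1_B}F(X(1))]$. Then $Q$ is a contraction of $L^2(\pi)$ and $\|Q1\|_\pi\le1-c$. If $\|F\|_\pi=1$ and $v=\|F-\pi(F)\|_\pi$, part (i) gives
$$\|QP_1F\|_\pi\le\min\big(1-c+v,\ (1-cv^2)^{1/2}\big)\le1-c'.$$
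Let $Z_n$ be the number of intervals $[2i-1,2i]$, $1\le i\le n$, on which the shifted event $B$ occurs. Then $\mathbb E_{\varphi,x}2^{-Z_n}=P_1(QP_1)^n1(x)$. This is at most $C(1-c')^n$, both for $x\in I$ and after integration against $\pi$. Markov's inequality gives $\mathbb P(Z_n\le c''n)\le Ce^{-cn}$ for small $c''$. Take $n=\lfloor T/2\rfloor$.

(iii) Apply the Itô–Tanaka formula to $y\mapsto|y-x|$ multiplied by a smooth cut-off, compactly supported in $\mathcal X$ and equal to $1$ near $I$. It expresses $\mathcal L(T,x)$ as a bounded term, plus a time integral and a Brownian integral with bounded integrands. $\square$

### 6.2. Proof of Proposition 1

Let $\theta(\varphi)$ be either $3+\cos(\pi\varphi)$ or $3-\cos(\pi\varphi)$. The map $s\mapsto\int g_1(x)\,\theta\tanh(\theta x+s)\,dx$ is an odd diffeomorphism from $\mathbb R$ onto $(-\theta,\theta)\supset\Phi$. So there is a smooth odd function $s(\varphi)$ such that
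$$b(x,\varphi)=\theta(\varphi)\tanh\big(\theta(\varphi)x+s(\varphi)\big)$$
satisfies (A4). Since $\partial_xb+b^2=\theta^2$, the density of the path on $[0,T]$ with respect to Wiener measure is
$$e^{-\theta^2T/2}\cosh(\theta X(T)+s)/\cosh s.$$
Its average over $\varphi$ and $-\varphi$ is $e^{-\theta^2T/2}\cosh(\theta X(T))$. The law of the data thus depends only on the law of $\theta(\phi)$, which is the same for both choices. At $\varphi=0$, the two drifts are $4\tanh(4x)$ and $2\tanh(2x)$. $\square$

### 6.3. Proof of Proposition 2

By Proposition 10(ii), $\mathcal L(\infty,\cdot)=\infty$ on $I$. Let $F(x,y)$ be bounded and supported in a compact subset of $I\times[0,\infty)$. The extended occupation formula (Revuz and Yor, 1999, Exercise VI.1.15) gives
$$\int_0^\infty F\big(X(t),\mathcal L(t,X(t))\big)dt=\int_I\int_0^\infty F(x,y)\,dy\,dx.$$
The drift part of $A^\infty_k$ is therefore $\int g_k\,b(\cdot,\varphi)$. The martingale parts are orthogonal, with deterministic terminal brackets $\lambda^{-1}\int g_k^2$. For any linear combination $Z$ of them, $\exp(iZ+\langle Z\rangle/2)$ is a bounded martingale. This gives the Gaussian law.

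If $\inf_I\mathcal L(T,\cdot)>(d+1)\lambda$, all the integrands vanish after time $T$. Proposition 10(ii) gives the second claim. The risk bound follows from (A4), since $\Phi$ is bounded and convex. $\square$

### 6.4. Proof of Proposition 3

The case $h>1$ is trivial. For $C_1$ large, all the $A_{j,k}$ equal the $A^\infty_{j,k}$ with probability at least $7/8$. We work with the latter.

Set $\mu(\varphi)=\int g_0\,b(\cdot,\varphi)$. Then $\|\mu\|_{C^\beta}\le C$ and $|\mu(\varphi_0)-b(x_0,\varphi_0)|\le C\delta^\alpha=Ch^\beta$. Let $\mathbf c$ be given by (4), and let $s=1/(h\sqrt T)$. Given $\phi=\varphi$, we have $(A-\varphi_0)/h=u+s\zeta$, where $\zeta$ is centred Gaussian with a fixed covariance. By construction, $\mathbb EK_\nu(u+s\zeta)=u^\nu K(u)$. A change of variable and Plancherel's formula give
$$\int(1+|u|)^2\,\mathbb E\big[(K_\nu^2+|\nabla K_\nu|^2)(u+s\zeta)\big]du\le Ce^{C_2s^2}.\tag{9}$$

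• *Study of $\widehat V$.* By (3) and (A3), $\mathbb E\widehat V\ge2\kappa\,\mathrm{Id}$ for some $\kappa>0$. By (9), each entry of $\widehat V$ has variance at most $C\mathbb T_1$, where $\mathbb T_1=e^{C_2s^2}/(Nh^d)$.

• *Study of $\widehat U-\widehat V\mathbf c$.* Its coordinate $\nu$ is the average of $N$ independent copies of $h^{-d}\Xi$, where
$$\Xi=(A_0-\mu(\phi))K_\nu+\Big[(\mu(\phi)-\mathbf c_0)K_\nu-\sum_{\nu'\ne0}\mathbf c_{\nu'}K_{\nu+\nu'}\Big]$$
and all kernels are evaluated at $u+s\zeta$. The conditional mean of $\Xi$ is $(\mu(\phi)-\mathbf c\cdot\mathbf u)u^\nu K(u)$. It is bounded by $Ch^\beta|u|^{\beta+|\nu|}K(u)$.

The variable $A_0-\mu(\phi)$ is independent of $(\phi,\zeta)$ and has variance at most $C/(T\delta)$. The coefficients in the square bracket are bounded by $Ch(1+|u|)$. By the Gaussian Poincaré inequality, the conditional variance of the bracket is at most
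$$Ch^2s^2(1+|u|)^2\sum_{|\nu'|\le2q}\mathbb E|\nabla K_{\nu'}(u+s\zeta)|^2.$$
Note that $h^2s^2=1/T\le1/(T\delta)$. Integrating in $\varphi$ with (9), we obtain
$$\mathbb E|\widehat U-\widehat V\mathbf c|^2\le Ch^{2\beta}(1+\mathbb T_1+\mathbb T_2),\qquad\mathbb T_2=\frac{e^{C_2s^2}}{NTh^D}.$$

• *Choice of $C_0$.* Set $y=(NT)^{2/D}/T$. Then $s^2\le C_0^{-2}\log(1+y)$ and $NTh^D=(y/s^2)^{D/2}$. If $C_0^2\ge C_2$, then, since $D>2$,
$$\mathbb T_2\le C_0^{-D}(1+y)\big(y^{-1}\log(1+y)\big)^{D/2}\le CC_0^{-D}.$$
If $s\le1$, then $\mathbb T_1\le e^{C_2}C_0^{-d}$. If $s>1$, then $\mathbb T_1=Th^{D-d}\,\mathbb T_2\le Th^2\,\mathbb T_2\le\mathbb T_2$.

For $C_0$ large, Chebyshev's inequality shows that $\widehat V\ge\kappa\,\mathrm{Id}$ and $|\widehat U-\widehat V\mathbf c|\le Ch^\beta$ with probability at least $7/8$. We conclude by (6). $\square$

### 6.5. Proof of Proposition 4

In this proof the constants in $O(\cdot)$ may depend on $z_0$. Set $a_i=(2p_i-1)/\eta$. The scale function formula gives $\eta a_i=\Psi\big(\eta\,b(z_i+\eta\,\cdot,\varphi)\big)$, where, for $v\in C[-1,1]$,
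$$\Psi(v)=\frac{\int_{-1}^0s_v-\int_0^1s_v}{\int_{-1}^1s_v},\qquad s_v(t)=\exp\Big(-2\int_0^tv\Big).$$
The map $\Psi$ vanishes at $0$, where its derivative is $v\mapsto\int(1-|t|)v(t)dt$. Its second derivative is bounded near $0$.

Primes refer to $\varphi'$, and $\Delta$ is the value at $\varphi'$ minus the value at $\varphi$. With $\tau_i(x)=(1-|x-z_i|/\eta)_+$, we get
$$a_i=\frac1\eta\int\tau_i\,b+O(\eta),\qquad\Delta a_i=\frac1\eta\int\tau_i\,\Delta b+O(\eta|\Delta\varphi|).\tag{10}$$
Since $4r_i=(1+\eta a_i)(1-\eta a_{i+1})$, we have the exact Riccati identity
$$S_n=a_n-a_0+\eta\sum_{i<n}a_ia_{i+1}.\tag{11}$$
Both upper bounds follow from (10) and (11).

For the lower bound, set $\Gamma_n=\Delta a_n-\Delta S_n$, so that $\Gamma_0=\Delta a_0$. From (11) and $\Delta(a_na_{n+1})=a'_{n+1}\Delta a_n+a_n\Delta a_{n+1}$, we obtain
$$(1+\eta a_n)\Gamma_{n+1}=(1-\eta a'_{n+1})\Gamma_n-\eta\,(a'_{n+1}\Delta S_n+a_n\Delta S_{n+1}).$$
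All products of consecutive factors $(1-\eta a'_{i+1})/(1+\eta a_i)$ are $O(1)$. Solving the recursion gives
$$\Gamma_n=\Pi_n\,\Delta a_0+O(\|\Delta S\|_M),$$
where, by (10),
$$\Pi_n=\prod_{i<n}\frac{1-\eta a'_{i+1}}{1+\eta a_i}=\exp\Big(-\int_{z_0}^{z_n}\big(b(x,\varphi)+b(x,\varphi')\big)dx+O(\eta)\Big).$$
For $\eta$ small and $z_n\in I$, (A2) gives $\Pi_n\le2e^{2L|I|}\omega(z_0)$ and $|\Delta a_0|\le2\bar b(z_0)|\Delta\varphi|$.

Next, $\|g_k-\sum_ng_k(z_n)\tau_n\|_\infty=O(\eta)$. So (A4) and (10) yield
$$\Delta\varphi_k=\eta\sum_ng_k(z_n)(\Gamma_n+\Delta S_n)+O(\eta|\Delta\varphi|).$$
Only points $z_n\in I$ contribute. Therefore
$$|\Delta\varphi|\le\big(C_*\,\bar b(z_0)\omega(z_0)+O(\eta)\big)|\Delta\varphi|+O(\|\Delta S\|_M),$$
where $C_*$ does not depend on $z_0$. By (A2), we can choose $z_0$ with $C_*\bar b(z_0)\omega(z_0)\le1/4$. We then choose $M_0$ so that the term $O(\eta)$ is at most $1/4$. We also require $4\eta|b|\le1$ on $[z_{-1},z_{M+1}]$, for use in the next proof. $\square$

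### 6.6. Proof of Proposition 5

A successful trial ends where it started. Apply the strong Markov property at the end of each trial and of each waiting period. All trials succeed with probability $r^{\mathbf n}$. Given this event, the $M+1$ waiting times are independent. Their laws are those of the passage times from $X(0)$ to $z_0$ and from $z_i$ to $z_{i+1}$, and do not depend on $\mathbf n$.

Without the constraint on the duration of the trials, the probability of $\mathcal E_{\mathbf n}$ would thus be exactly $\varpi r^{\mathbf n}$, where
$$\varpi(\varphi)=\mathbb P_\varphi(X\text{ visits }z_0\text{ and then }x_+\text{ by time }T/4).$$
By (8) on $[0,T_0/4]$, and since $\pi_\varphi(I)\ge c$, we have $\varpi\ge c$.

Itô's formula for $(x-z_i)^2$ shows that the exit time from $(z_{i-1},z_{i+1})$ has mean at most $2\eta^2$, for every starting point. By the Markov property, it has an exponential tail at scale $\eta^2$. So the duration $\xi$ of a trial satisfies $\mathbb Ee^{c\xi/\eta^2}\le2$. The probability that all trials succeed and last more than $T/4$ in total is then at most $2^{|\mathbf n|}e^{-cT/(4\eta^2)}$. $\square$

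### 6.7. Proof of Proposition 6

Set $\ell=\log(1/\varepsilon)$.

• *Approximation by a polynomial in $\pi_\varphi$.* Divide $I$ into $n$ equal cells $I_1,\dots,I_n$. The numbers $y_i=\pi_\varphi(I_i)/|I_i|$ lie in a fixed interval $[c,C]$. Let $g$ be $C^1$ with support in the interior of $I$. Since $b=(\log\pi_\varphi)'/2$,
$$\int g\,b(\cdot,\varphi)=-\frac12\sum_i\Big(\int_{I_i}g'\Big)\log y_i+O\Big(\frac1n\int|g'|\Big).$$
We apply this to $g_1,\dots,g_d$. We also apply it to a probability density $g$ supported within $n^{-1/2}$ of $x_0$, with $\int|g'|\le C\sqrt n$. This approximates $\varphi$ and $b(x_0,\varphi)$ within $Cn^{-\min(\alpha,1)/2}$.

On $[c,C]$, the Taylor polynomial of the logarithm at $C$, of degree $O(\log n)$, has error at most $1/n$. Take $n$ to be a large power of $1/\varepsilon$, and multiply at most $2q+1$ of these approximations. We obtain a polynomial in $\pi_\varphi(I_1),\dots,\pi_\varphi(I_n)$ which is within $\varepsilon/2$ of $(\varphi-\varphi_0)^\nu b(x_0,\varphi)^\iota$. Its degree is at most $C\ell$. Its coefficients do not depend on $b$, and their absolute values have sum at most $e^{C\ell^2}$.

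It remains to treat each monomial with an error $e^{-C'\ell^2}$, for a prescribed constant $C'$.

• *Study of a monomial* $\prod_{s=1}^p\pi_\varphi(I_{i_s})$, with $1\le p\le C\ell$. Set $t_0=T_0/4$. For $\operatorname{Re}z>0$, define
$$F(z)=\big(P_{t_0}\,P_z\mathbf 1_{I_{i_1}}P_z\mathbf 1_{I_{i_2}}\cdots P_z\mathbf 1_{I_{i_p}}\big)(x_+).$$
By the spectral theorem and Proposition 10(i), $F$ is holomorphic and bounded by $C$. For real $t>0$,
$$F(t)=\mathbb E_{\varphi,x_+}\prod_{s=1}^p\mathbf 1_{I_{i_s}}(X(t_0+st)),\qquad\Big|F(t)-\prod_s\pi_\varphi(I_{i_s})\Big|\le Cp\,e^{-ct}.$$
The last bound is obtained by replacing each $P_t$ in turn by the projection on the constants.

Choose $t_*=C''\ell^2$ so that this bound is small enough at $t_*$. Apply Property 11 with $\tau=t_0/p$ and with $J$ a large multiple of $\ell^5$. It approximates $F(t_*)$ to the required accuracy by $\sum_{i\le J}\gamma_iF(i\tau/J)$, where $\sum|\gamma_i|\le e^{C\ell^6}$. Each $F(i\tau/J)$ is the probability of an event observed by time $2t_0=T_0/2$. The corresponding linear combination of indicators, summed over the monomials, is the functional $H$. $\square$

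### 6.8. Proof of Proposition 7

The result is trivial when $m$ is bounded, so we assume that $m$ is large. Define
$$Q_{\nu,\iota}(\theta)=h^{-d}\int_\Phi\mathcal K_\theta(\varphi)\,u^\nu\,b(x_0,\varphi)^\iota\,\varpi(\varphi)f(\varphi)\,d\varphi.$$
Form $V(\theta)$ and $U(\theta)$ from these numbers as in Section 4.2. Note that $0\le\mathcal K_\theta\le1$.

• *Uniform estimation error.* Up to sign, $\sin(m\arcsin t)$ is a Chebyshev polynomial, whose coefficients have absolute sum at most $3^m$. Also, $t^2$ is a quadratic polynomial in $r$ whose coefficients have absolute sum at most $CM^4$. Hence
$$\sum_{\mathbf n}|w_{\mathbf n}(\theta)|\le M^{Cm},\qquad w_{\mathbf n}(\theta)=0\ \text{ if }|\mathbf n|>2(q+d)m.$$
At most $M^{Cm}$ indices $\mathbf n$ are involved. Moreover, $\|H_{\nu,\iota}\|_\infty\le e^{C\log^6m}\le C^m$.

By the strong Markov property,
$$\mathbb E_\varphi\big[\mathbf 1_{\mathcal E_{\mathbf n}}H_{\nu,\iota}(X(\sigma_{\mathbf n}+\cdot))\big]=\mathbb P_\varphi(\mathcal E_{\mathbf n})\,\mathbb E_{\varphi,x_+}H_{\nu,\iota}.$$
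We pass from $\widehat Q$ to $Q$ in three steps. First, replace each empirical mean by its expectation. Next, replace $\mathbb P_\varphi(\mathcal E_{\mathbf n})$ by $\varpi r^{\mathbf n}$ and sum over $\mathbf n$, which produces $\varpi\mathcal K_\theta\in[0,1]$. Finally, replace $\mathbb E_{\varphi,x_+}H_{\nu,\iota}$ by $u^\nu b(x_0,\varphi)^\iota$, from which it differs by at most $h^{\beta+d}$. This gives
$$\mathbb E\sup_\theta|\widehat Q_{\nu,\iota}(\theta)-Q_{\nu,\iota}(\theta)|\le M^{C_3m}\big(N^{-1/2}+e^{-cTM^2}\big)+h^\beta,$$
where $C_3$ and $c$ do not depend on $M_1$ or $c_2$.

We have $TM^2\ge M_1mM$. For $M_1\ge M_0$ large, it follows that $M^{C_3m}e^{-cTM^2}\le e^{-m}$. For $c_2\le1$ we have $m\le\log N$, and so $\log M\le C\log(e+(\log N)/T)$. Choosing $c_2$ small then gives $M^{C_3m}\le N^{1/4}$. Both $e^{-m}$ and $N^{-1/4}$ are $O(h^\beta)$. Thus, with probability at least $3/4$,
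$$\max_{\nu,\iota}\sup_\theta|\widehat Q_{\nu,\iota}(\theta)-Q_{\nu,\iota}(\theta)|\le Ch^\beta.\tag{12}$$
We work on this event.

• *Existence of $\widehat\theta$.* Let $\theta_*$ be a point of the net within $Rh/2$ of $S(\varphi_0)$. For this point, Proposition 4 gives
$$c|u|-1/2\le mt\le C|u|+1/2.$$
The ratio $|\sin(m\arcsin t)|/(mt)$ is at most $\min(1,1/(mt))$. It is at least $2/\pi$ when $mt\le1$. Therefore
$$c\,\mathbf 1_{|u|\le c}\le\mathcal K_{\theta_*}(\varphi)\le C(1+|u|)^{-2(q+d)}.$$
Since $c\le\varpi f\le C$, inequality (3) shows that the eigenvalues of $V(\theta_*)$ lie in $[2\kappa,1/(2\kappa)]$, for a constant $\kappa>0$. By (12), $\theta_*$ passes the selection test.

• *Error at the selected point.* By (12), $\operatorname{Tr}V(\widehat\theta)\le C$. As $\mathcal K_{\widehat\theta}\ge0$, this implies
$$h^{-d}\int_\Phi\mathcal K_{\widehat\theta}\,(1+|u|)^{2q}\,\varpi f\le C.$$
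Let $\mathbf c$ be given by (4) for $\mu=b(x_0,\cdot)$. Since $\beta\le q$,
$$|U(\widehat\theta)-V(\widehat\theta)\mathbf c|\le Ch^{\beta-d}\int_\Phi\mathcal K_{\widehat\theta}\,(1+|u|)^{q+\beta}\,\varpi f\le Ch^\beta.$$
We conclude by (12) and (6). $\square$

### 6.9. Proof of Theorem 8(i)

Use Proposition 3 if $T\ge C_1\log N$, and Proposition 7 otherwise. When $\log N\le T<C_1\log N$, we have $h'\le2/\log N\le Ch_{N,T}$. So, for every sample size $n\ge2$, we have an estimator whose error exceeds $Ch_{n,T}^\beta$ with probability at most $1/4$.

We also have
$$h_{n,T}\le C(N/n)\,h_{N,T},\qquad2\le n\le N.\tag{13}$$
If $T\ge\log N$, this follows from $\log(1+ty)\ge t\log(1+y)$ for $0\le t\le1$. If $T<\log n$, it follows from $\log N/\log n\le2N/n$. In the remaining case, $h_{N,T}\ge1/\log N$. The second expression in (2) decreases with $T$, so $h_{n,T}\le h_{n,\log n}\le C/\log n$, and (13) follows again.

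We now use the median and intersection argument of Devroye *et al.* (2016). For $1\le J\le N/2$, form $J$ disjoint groups of $\lfloor N/J\rfloor$ trajectories. Let $\widetilde b_J$ be a median of the $J$ resulting estimators. By (13) and Hoeffding's inequality,
$$\mathbb P\big(|\widetilde b_J-b(x_0,\varphi_0)|>\varepsilon_J\big)\le e^{-J/8},\qquad\varepsilon_J=C(Jh_{N,T})^\beta.$$
For $J>N/2$, set $\widetilde b_J=0$. Since $h_{N,T}\ge1/N$, we may assume that $\varepsilon_J\ge L$ for these $J$.

Let $\widehat J$ be the smallest $J$ for which
$$[-L,L]\cap\bigcap_{J'\ge J}[\widetilde b_{J'}-\varepsilon_{J'},\widetilde b_{J'}+\varepsilon_{J'}]$$
is non-empty. Let $\widehat b(x_0,\varphi_0)$ be the midpoint of this set for $J=\widehat J$. If all intervals of index $J'\ge J$ contain the true value, then $\widehat J\le J$ and the error is at most $2\varepsilon_J$. The error therefore exceeds $2\varepsilon_J$ with probability at most $Ce^{-J/8}$. Summing over $J$ proves (i). $\square$

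### 6.10. Proof of Theorem 8(ii)

Here the constants may also depend on $(x_0,\varphi_0)$.

• *The two drifts.* Choose smooth functions $e_1,\dots,e_d$, supported in the interior of $I$, with $\int g_ke_{k'}=\mathbf 1_{k=k'}$. Let $b_*$ be continuous, equal to $\underline b$ on the left of $I$ and to $-\underline b$ on its right. On $I$, take it to be an affine function plus a combination of the $e_k$, such that $\int g_kb_*=\varphi_{0,k}$ for all $k$.

Let $m\ge1$ be an integer, $0<w\le w_0$ and $0<\epsilon\le1$. Set
$$h=w/m,\qquad a=\epsilon h^\beta,\qquad\delta=h^{\beta/\alpha}.$$
Let $\psi_0$ be a fixed smooth bump with $0\le\psi_0\le1=\psi_0(0)$. Define
$$\psi(x)=\psi_0\Big(\frac{x-x_0}\delta\Big)-\sum_ke_k(x)\int g_k(y)\,\psi_0\Big(\frac{y-x_0}\delta\Big)dy.$$
For $w_0$ small, $\varphi_0+[-w,w]^d\subset\Phi$, the function $\psi$ is supported in $I$, and
$$\int g_k\psi=0,\quad\psi(x_0)\ge\tfrac12,\quad|\psi|\le2,\quad\int|\psi|\le C\delta,\quad\|\psi\|_{C^\alpha}\le C\delta^{-\alpha}.$$
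With the function $\chi=\chi_m$ of Property 12, set
$$b^\pm(x,\varphi)=b_*(x)+(\varphi-\varphi_0)\cdot e(x)\pm a\,\psi(x)\,\chi\Big(\frac{\varphi-\varphi_0}w\Big).$$
The Hölder norms of the last term are $O(\epsilon)$. So, for $\epsilon$ small and $L\ge L_0$, both drifts satisfy (A1), (A2) and (A4). At $(x_0,\varphi_0)$ they differ by at least $a$.

Let $\mathcal H$ be the Hellinger distance between the two laws of one observation. If $N\mathcal H^2\le1/2$, the minimax risk is at least $ca^2$ (Tsybakov, 2009, Theorem 2.2).

• *A bound with observed random effects.* Take $f$ uniform and $m=1$. The conditional laws given $\varphi$ differ only for $\varphi\in\varphi_0+[-w,w]^d$. For such $\varphi$, the logarithm of the ratio of the invariant densities is $O(a\delta)$. By Girsanov's formula, the Kullback divergence is then at most $C(Ta^2\delta+a^2\delta^2)\le CTa^2\delta$. For the joint law of $(\phi,X)$, this gives
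$$\mathcal H^2\le Cw^d\min(1,Tw^{D-d}).$$
The choice $w=c\max(N^{-1/d},(NT)^{-1/D})$ proves the last statement of the theorem. It also proves (ii) when $T\ge\log N$ and $y:=(NT)^{2/D}/T\le1$.

• *A bound with hidden random effects.* We show that there are a constant $C_4$ and admissible densities $f^\pm$ such that
$$\mathcal H^2\le Cw^d\,Ta^2\delta\,\Big(\frac{eC_4Tw^2}m\Big)^m\qquad\text{whenever }C_4Tw^2\le m.\tag{14}$$

Let $\mathbb P_*$ be the stationary law with drift $b_*$, $W$ its Brownian motion, and $\|\cdot\|_p$ the norm of $L^p(\mathbb P_*)$. For a bounded complex function $v$ supported in $I$, set
$$\Lambda(v)=\exp\Big(2\int_{x_-}^{X(0)}v(x)\,dx+\int_0^Tv(X)\,dW-\frac12\int_0^Tv^2(X)\,dt\Big).$$
For each fixed real $p$, the exponential martingale bound and $T\ge T_0$ give
$$\mathbb E_*|\Lambda(v)|^p\le C\exp(CT\|v\|_\infty^2).\tag{15}$$
For real $v$, the stationary law with drift $b_*+v$ has density $\Lambda(v)/Z(v)$ with respect to $\mathbb P_*$. Here $Z(v)=\mathbb E_*\Lambda(v)$ satisfies $|\log Z(v)|\le2\int|v|$.

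Choose $f^\pm(\varphi)$ proportional to $Z(b^\pm(\cdot,\varphi)-b_*)$. These densities satisfy (A3) for $L_0$ large. The density of one trajectory is then proportional to
$$G^\pm=\int_\Phi\Lambda\big(b^\pm(\cdot,\varphi)-b_*\big)\,d\varphi,$$
and $c\le\mathbb E_*G^\pm\le C$. Consequently,
$$\mathcal H^2\le C\,\mathbb E_*\big(\sqrt{G^+}-\sqrt{G^-}\big)^2\le C\,\mathbb E_*\big[(G^+-G^-)^2/G^+\big].$$

For $u\in[-1,1]^d$, $\rho\in[-1,1]$ and $z\in\mathbb C$, define
$$v_u^\rho=w\,u\cdot e+\rho\,a\chi(u)\psi,\qquad F(z)=\int_{[-1,1]^d}\big[\Lambda(zv_u^1)-\Lambda(zv_u^{-1})\big]du.$$
Then $G^+-G^-=w^dF(1)$. Since $\beta\ge1$, we have $a\le w$ and so $\|v_u^\rho\|_\infty\le Cw$. Jensen's inequality gives $1/G^+\le Cw^{-d}\int_{[-1,1]^d}\Lambda(v_u^1)^{-1}du$. With (15) and the Cauchy–Schwarz inequality, we get
$$\mathcal H^2\le Cw^de^{CTw^2}\|F(1)\|_4^2.\tag{16}$$

The random function $F$ is entire. The coefficient of $z^n$ in $\Lambda(zv_u^\rho)$ is a homogeneous polynomial of degree $n$ in $(u,\rho\chi(u))$. Only odd powers of $\chi$ remain in the difference defining $F$. By Property 12, the Taylor coefficients of $F$ of order at most $m$ vanish. Apply Poisson's formula to $F(z)/z^{m+1}$, and then Minkowski's inequality. For $s\ge1$, this gives
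$$\|F(1)\|_4\le s^{-m-1}\sup_{|z|=s}\|F(z)\|_4.\tag{17}$$

To bound the right-hand side, note that
$$\partial_\rho\Lambda(zv_u^\rho)=za\chi(u)\,\Lambda(zv_u^\rho)\Big[2\int_{x_-}^{X(0)}\psi+\int_0^T\psi(X)\,dW-z\int_0^T(\psi v_u^\rho)(X)\,dt\Big].$$
The occupation formula and Proposition 10(iii) give $\|\int_0^T|\psi(X)|dt\|_8\le CT\delta$. By the Burkholder–Davis–Gundy inequality, for $|z|=s$ the $L^8$ norm of the square bracket is at most
$$C\big(\delta+\sqrt{T\delta}+swT\delta\big)\le C\sqrt{T\delta}\,\big(1+sw\sqrt T\big).$$
Using (15) and integrating in $(\rho,u)$, we obtain $\|F(z)\|_4\le Csa\sqrt{T\delta}\,e^{CTs^2w^2}$. With (16) and (17),
$$\mathcal H^2\le Cw^d\,Ta^2\delta\,s^{-2m}e^{C_4Ts^2w^2}.$$
The choice $s^2=m/(C_4Tw^2)$ gives (14).

• *The case $T\ge\log N$ and $y>1$.* Take $m=\lceil D\log(1+y)\rceil$, so that $m\le C\log N\le CT$. Take $w^2=cm/T$, with $c\le1$ so small that $w\le w_0$ and $eC_4c\le e^{-1}$. Then $h^2=c/(mT)$, and (14) gives
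$$N\mathcal H^2\le C\epsilon^2\,NTh^D\,m^de^{-m}\le C\epsilon^2\,y^{D/2}m^de^{-m}\le C\epsilon^2.$$
For $\epsilon$ small, the risk is thus at least $c\,[T\log(1+y)]^{-\beta}$. The term $N^{-2\beta/d}$ was obtained above.

• *The case $T<\log N$.* Set $y'=(\log N)/T>1$ and $m=\lceil4\log N/\log(e+y')\rceil$. Take a constant $w\le w_0$ with $eC_4w^2\le1$. We have
$$m/T\ge4y'/\log(e+y')\ge\sqrt{e+y'}.$$
Hence $(eC_4Tw^2/m)^m\le(e+y')^{-m/2}\le N^{-2}$, and $N\mathcal H^2\le C\epsilon^2T/N\le C\epsilon^2$. Since $h=w/m\ge c\,h_{N,T}$, a small $\epsilon$ completes the proof. $\square$

### 6.11. Proof of Corollary 9

The estimator $\widehat b^{(j)}$ is independent of $\widehat\phi_j$. Theorem 8(i), applied conditionally, and (13) give
$$\mathbb E\big(\widehat b^{(j)}(x,\widehat\phi_j)-b(x,\widehat\phi_j)\big)^2\le Ch_{N,T}^{2\beta}.$$
Since $b(x,\cdot)$ is Lipschitz, Proposition 2 gives the first claim. By (2),
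$$h_{N,T}\le C\big(N^{-1/d}+(NT)^{-1/D}+T^{-1/2}\big).$$
If $N\ge T^{1/(2\alpha)+d/(2\beta)}$, each term is at most $CT^{-1/(2\beta)}$. $\square$

## Appendix

**Property 11.** *Let $\tau>0$, $t_*\ge2\tau$, $J\ge1$ and $t_i=i\tau/J$. There are real numbers $\gamma_i$ with $|\gamma_i|\le3(2J)^J$ such that every bounded holomorphic function $F$ on $\{\operatorname{Re}z>0\}$ satisfies*
$$\Big|F(t_*)-\sum_{i=1}^J\gamma_iF(t_i)\Big|\le e^{-J\tau/(2t_*)}\sup|F|.$$

*Proof.* Let $B(z)=\prod_i(z-t_i)/(z+t_i)$. Apply the residue theorem to
$$\frac{B(t_*)}{B(z)}\,\frac{2t_*}{z^2-t_*^2}\,F(z)$$
on $\{\operatorname{Re}z>\varepsilon\}$, and let $\varepsilon\to0$. The residues are $F(t_*)$ and $-\gamma_iF(t_i)$, where
$$\gamma_i=\frac{2t_*B(t_*)}{B'(t_i)(t_*^2-t_i^2)}.$$
Since $|B|=1$ on the imaginary axis, the sum of the residues has modulus at most $B(t_*)\sup|F|$. Finally, $0<B(t_*)\le\exp(-\sum_it_i/t_*)$ and $|B'(t_i)|\ge(2\tau)^{-1}(2J)^{-J}$. $\square$

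**Property 12.** *For each $m\ge1$ there is a function $\chi_m$ supported in $[-1,1]^d$, with $|\chi_m|\le1=|\chi_m(0)|$ and $\|\chi_m\|_{C^\beta}\le Cm^\beta$, such that*
$$\int u^\nu\chi_m(u)^i\,du=0\qquad\text{for all odd }i\text{ and all }\nu\text{ with }|\nu|+i\le m.$$

*Proof.* Set $p=q+1$ and $n=2pm+3$. Define $\xi(\cos\vartheta)=\sin^{2p}\vartheta\,\sin(n\vartheta)$ for $0\le\vartheta\le\pi$, and $\xi=0$ outside $[-1,1]$. Take
$$\chi_m(u)=\xi(u_1)\prod_{k\ge2}(1-u_k^2)_+^p.$$
As $n$ is odd, $|\chi_m(0)|=1$.

By induction and Bernstein's inequality, for $j\le q$ the derivative $\xi^{(j)}(\cos\vartheta)$ is $\sin^{2p-2j}\vartheta$ times a trigonometric polynomial of degree at most $n+j$, bounded by $Cn^j$. So $\xi$ is $C^q$ on $\mathbb R$, and interpolation gives the Hölder bound.

For odd $i$,
$$\int_{-1}^1t^{\nu_1}\xi(t)^i\,dt=\frac12\int_{-\pi}^\pi\cos^{\nu_1}\vartheta\,\sin^{2pi+1}\vartheta\,\sin^i(n\vartheta)\,d\vartheta.$$
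The frequencies of $\sin^i(n\vartheta)$ are odd multiples of $n$. The other factor has degree $\nu_1+2pi+1\le2pm+1<n$. The integral therefore vanishes. $\square$
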